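# Proximal-like equilibrium seeking in mixed-integer potential games: a short convergence proof and a counterexample

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the two proximal-like algorithms of Fabiani, Franci, Sagratella, Schmidt and Staudigl for mixed-integer potential games. Their convergence theorems assert that every accumulation point of the iterates is an exact or an $\epsilon$-approximate Nash equilibrium. A three-agent example shows that both theorems are false as stated, so no proof at that strength exists. We prove a corrected theorem, for both algorithms at once, from a single passage to the limit. The original conclusion holds for two agents, for convergent runs, and under a uniqueness condition on best responses. For any number of agents, it holds along the rounds that lower the regularization parameter. It also holds almost surely along all rounds if the first agent of each round is drawn at random.

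## I. Introduction

In a potential game [3], one function records the unilateral improvements of all agents, so it is natural to seek an equilibrium by letting the agents improve in turn. For games with mixed-integer (MI) variables, Fabiani et al. [1] proposed two schemes of this kind. Each agent computes an exact or inexact best response (BR), penalized by the size of its move, and the weight of the penalty is lowered adaptively. The adaptive rule comes from Facchinei, Piccialli and Sciandrone [2]. The method has since been applied to multi-leader-multi-follower games [4].

According to [1, Th. 1 and Th. 2], all accumulation points of these schemes are equilibria. **We do not prove these statements in their printed form, because they fail for three or more agents.** The proof of [1, Th. 1] shows that the steps tend to zero under the temporary hypothesis that the weight stays bounded away from zero. It refutes that hypothesis, but continues to use the vanishing of the steps. The proof of [1, Th. 2] also relies on vanishing steps. In our example the steps do not vanish.

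Our contributions are i) this counterexample, and ii) a short proof of what remains true. We let two consecutive iterates converge along a subsequence, possibly to different points, and take the limit in the relations that define the algorithm. This shows both that the weight vanishes and that the limiting moves are BRs. Compared with [1], the argument needs no forcing function, no growth condition on the penalties and no auxiliary convergence lemma. Inexact responses require neither a second proof nor an exact potential.

The ingredients have precedents. Taking the limit of a whole round is a standard device for block coordinate descent; see Tseng [5]. Our two-agent and uniqueness statements are analogues of results in [5] and in Grippo and Sciandrone [6], and Kukushkin [7] studies related questions for unregularized BR paths. The restriction to rounds that lower the weight is not ours either. As we recall it, the nonconvex result of [2], for exact responses and quadratic penalties, is stated in this form. That paper also treats two players separately. Finally, cycling with three blocks goes back to Powell [8]. The additional task in our example is to sustain a cycle against the adaptive penalty.

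Section II fixes the setting, §III contains the convergence analysis, §IV gives the counterexample, and §V concludes.

## II. Problem formulation and preliminaries

Each agent $i\in\mathcal I=\{1,\dots,N\}$ chooses $x_i$ in a nonempty compact set $\mathcal X_i\subseteq\mathbb R^{n_i^c}\times\mathbb Z^{n_i^d}$. Its cost $J_i$ is defined on $\mathcal X=\prod_j\mathcal X_j$. We write $x_{-i}$, $x_{<i}$ and $x_{>i}$ for the strategies of the other, the earlier and the later agents. For $\epsilon\ge0$, let

$$B_i^\epsilon(x_{-i})=\{y_i\in\mathcal X_i : J_i(y_i,x_{-i})\le J_i(v_i,x_{-i})+\epsilon\ \text{ for all } v_i\in\mathcal X_i\}.$$

**Definition 1.** A profile $x\in\mathcal X$ is an *$\epsilon$-approximate MI Nash equilibrium* ($\epsilon$-MI-NE) if $x_i\in B_i^\epsilon(x_{-i})$ for every $i$. For $\epsilon=0$ it is an *MI-NE*. □

### A. Potential games

**Assumption 1.** The costs $J_i$ are continuous, and there is a continuous $P:\mathcal X\to\mathbb R$ such that, for all $i$, $x\in\mathcal X$ and $y_i\in\mathcal X_i$,

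$$J_i(y_i,x_{-i})<J_i(x)\ \Longrightarrow\ P(y_i,x_{-i})<P(x).\tag{1}$$

This covers both classes of games treated in [1].

- In an *exact* potential game, $P$ is continuous and $J_i-P$ does not depend on $x_i$. Replacing every $J_i$ by $P$ changes neither the algorithms nor the $\epsilon$-MI-NE, and Assumption 1 then holds.
- In a *generalized ordinal* potential game, a unilateral gain $t>0$ lowers $P$ by at least $\phi(t)\geq 0$. Here $\phi$ is a forcing function, meaning that $\phi(t_k)\to0$ implies $t_k\to0$. Thus $\phi(t)>0$ for $t>0$, which gives (1).

In the second case we read the hypotheses as the proof in [1] uses them. That proof takes $J_i$ and $P$ to be continuous and $\phi$ to be forcing in the sense above. The printed condition $\lim_{t\to0^+}\phi(t)=0$ would admit $\phi\equiv0$, and hence every game. Our counterexample is valid under either reading.

### B. Regularization functions

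**Assumption 2.** Each penalty $\rho_i:\mathbb R^{n_i^c+n_i^d}\to\mathbb R_{\ge0}$ is continuous and vanishes exactly at the origin. □

The integer-compatible regularization functions (ICRFs) of [1, Def. 3] satisfy this assumption and two further conditions, which we do not need. Examples proposed in [1] include the separable penalties

$$\rho_i(v)=\textstyle\sum_l p(|v_l|),\tag{2}$$

where $p$ is continuous, concave and strictly increasing, with $p(0)=0$. The choice $p(t)=t$ gives the $\ell_1$ norm.

## III. Convergence of the proximal-like algorithms

Fix $x^0\in\mathcal X$, $\tau^0>0$, $\omega\in(0,1)$ and tolerances $\delta^k\ge0$ with $\delta^k\to\epsilon$. In round $k$ the agents update in the order $1,\dots,N$. Agent $i$ faces the profile $\hat x_i(k)=(x^{k+1}_{<i},x^k_{\ge i})$, and we set $\hat x_{N+1}(k)=x^{k+1}$. Its *augmented cost* is

$$v_i\ \mapsto\ J_i(x^{k+1}_{<i},v_i,x^k_{>i})+\tau^k\rho_i(v_i-x_i^k),\qquad v_i\in\mathcal X_i .$$

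A strategy is *$\delta$-optimal* if its augmented cost is within $\delta$ of the minimum. The two schemes of [1] are as follows.

- **Algorithm 1.** The new strategy $x_i^{k+1}$ is any minimizer of the augmented cost. Here $\delta^k=\epsilon=0$.
- **Algorithm 2.** If $x_i^k$ is $\delta^k$-optimal, then $x_i^{k+1}=x_i^k$. Otherwise $x_i^{k+1}$ is any $\delta^k$-optimal strategy.

Both end the round by setting

$$\tau^{k+1}=\max\{\omega\tau^k,\min\{\tau^k,d^k\}\},\qquad d^k=\max_i\rho_i(x_i^{k+1}-x_i^k).\tag{3}$$

In particular, $0<\tau^{k+1}\le\tau^k$. As in [1], we analyze infinite runs. The claim of [1, Th. 1] is that every accumulation point of $\{x^k\}$ under Algorithm 1 is an MI-NE in a generalized ordinal potential game. The claim of [1, Th. 2] is that every accumulation point under Algorithm 2 is an $\epsilon$-MI-NE in an exact potential game.

### A. The limit of a round

Under either algorithm, for all $k$, $i$ and $v_i\in\mathcal X_i$,

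$$J_i(\hat x_{i+1}(k))+\tau^k\rho_i(x_i^{k+1}-x_i^k)\le J_i(\hat x_i(k)),\tag{4}$$

$$J_i(\hat x_{i+1}(k))\le J_i(x^{k+1}_{<i},v_i,x^k_{>i})+\tau^k\rho_i(v_i-x_i^k)+\delta^k.\tag{5}$$

Inequality (4) says that the new strategy has no larger augmented cost than the old one. In Algorithm 2 this holds because an agent moves only from a strategy that is not $\delta^k$-optimal to one that is. Inequality (5) is $\delta^k$-optimality, with a nonnegative term dropped on the left.

**Lemma 1.** *Under Assumptions 1 and 2, every run of either algorithm has $\tau^k\to0$. Moreover, every accumulation point $(x,y)$ of $\{(x^k,x^{k+1})\}$ satisfies*

$$x_i,\ y_i\in B_i^\epsilon(y_{<i},x_{>i})\qquad\text{for all } i\in\mathcal I.\tag{6}$$

*Proof.* By (4), an agent that moves strictly lowers its cost. By (1), $P$ therefore never increases from one update to the next, so its successive values converge to some $\bar P$. Also, $\tau^k$ converges to some $\bar\tau\ge0$.

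Take any subsequence along which $(x^k,x^{k+1})\to(x,y)$; one exists by compactness. Along it, $\hat x_i(k)\to u_i:=(y_{<i},x_{\ge i})$, so $P(u_1)=\dots=P(u_{N+1})=\bar P$. The limit of (4), followed by the contrapositive of (1), gives

$$J_i(u_{i+1})+\bar\tau\rho_i(y_i-x_i)\ \le\ J_i(u_i)\ \le\ J_i(u_{i+1}).$$

Hence $J_i(u_i)=J_i(u_{i+1})$ and $\bar\tau\rho_i(y_i-x_i)=0$ for all $i$. If $\bar\tau>0$, then $d^k\to0$ along the subsequence, and (3) gives $\bar\tau=\omega\bar\tau$, which is impossible. So $\bar\tau=0$, and the limit of (5) is

$$J_i(u_i)=J_i(u_{i+1})\le J_i(y_{<i},v_i,x_{>i})+\epsilon\qquad\text{for all }v_i\in\mathcal X_i .$$

This is (6). ∎

### B. Accumulation points that are equilibria

Relation (6) differs from the equilibrium condition only in having $y_{<i}$ in place of $x_{<i}$. This leads directly to the corrected theorem.

**Theorem 1.** *Let Assumptions 1 and 2 hold, and consider a run of either algorithm. The set $\mathcal K=\{k:\tau^{k+1}<\tau^k\}$ is infinite. An accumulation point $x$ of $\{x^k\}_{k\geq0}$ is an $\epsilon$-MI-NE in each of the following cases:*

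*i) $x$ is an accumulation point of $\{x^k\}_{k\in\mathcal K}$;*

*ii) $x$ is the limit of a subsequence along which $d^k\to0$, as happens when the whole sequence converges;*

*iii) $N\le2$;*

*iv) for some $j\in\{1,\dots,N-1\}$, the set $B_i^\epsilon(x_{-i})$ is a singleton for every $i\notin\{j,j+1\}$.*

*In particular, every run has an accumulation point that is an $\epsilon$-MI-NE.*

*Proof.* The set $\mathcal K$ is infinite because $0<\tau^k\to0$. For $k\in\mathcal K$, (3) gives $d^k<\tau^k$, so i) is a special case of ii). Refine the subsequence converging to $x$ so that $(x^{k-1},x^k,x^{k+1})\to(w,x,y)$. Lemma 1, applied to $(x,y)$ and to $(w,x)$, gives

$$x_i,y_i\in B_i^\epsilon(y_{<i},x_{>i}),\qquad w_i,x_i\in B_i^\epsilon(x_{<i},w_{>i}).$$

In case ii) we have $y=x$, so the first relation is the equilibrium condition.

In case iii), use the first relation for $i=1$ and the second for $i=N$.

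In case iv), the first relation gives $y_i=x_i$ successively for $i=1,\dots,j-1$, and hence the equilibrium condition for all $i\le j$. The second gives $w_i=x_i$ successively for $i=N,\dots,j+2$, and hence the condition for all $i\ge j+1$.

The last assertion follows from i) and compactness. ∎

By case i), the algorithms need no modification: it suffices to report $x^k$ only when the weight is lowered. Case ii) covers all purely integer games, where $\mathcal X$ is finite and every move strictly lowers $P$, so that the run is eventually constant.

The first agent of a round always satisfies its equilibrium condition in the limit. Randomizing that agent therefore restores the conclusion of [1] for all accumulation points and every $N$.

**Corollary 1.** *Let Assumptions 1 and 2 hold. In either algorithm, let each round start at an agent drawn uniformly and independently of the past, and proceed in cyclic order. Then, almost surely, every accumulation point of $\{x^k\}_{k\ge0}$ is an $\epsilon$-MI-NE.*

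*Proof.* We use Lévy's conditional Borel–Cantelli lemma [9, §12.15]: given a filtration $(\mathcal F_k)$ and events $E_k\in\mathcal F_{k+1}$, infinitely many $E_k$ occur almost surely on the set where $\sum_k\Pr(E_k\mid\mathcal F_k)=\infty$. Let $\mathcal F_k$ be the history before round $k$. For each agent $i$ and each $U$ in a countable base of $\mathcal X$, apply the lemma to

$$E_k=\{x^k\in U\text{ and agent } i \text{ starts round }k\}.$$

Its conditional probability is $1/N$ whenever $x^k\in U$. So, almost surely, for every accumulation point $x$ and every $i$, we have $x^k\to x$ along some subsequence of rounds started by $i$.

The proof of Lemma 1 uses a fixed order only along the chosen subsequence. It therefore applies with $i$ as the first agent, and gives $x_i\in B_i^\epsilon(x_{-i})$. ∎

## IV. A three-agent counterexample

We now show that the case distinction in Theorem 1 cannot be removed. Agents 1 and 3 choose $x_1=(s,a)$ and $x_3=(t,b)$ in $[0,1]\times\{0,1\}$, and agent 2 chooses $z\in\{0,1\}$. For a fixed $M>0$, all three have the cost

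$$P(x)=\begin{cases}\max\{4s,4t\}&\text{if } a=b,\\ \max\{3s,12t\}-Mz&\text{if } a\ne b.\end{cases}\tag{7}$$

With $e=|a-b|$, this is the restriction of the continuous function $\max\{(4-e)s,(4+8e)t\}-Mze$ on $\mathbb R^5$. The game is an exact potential game, and hence generalized ordinal with $\phi$ the identity. Its potential attains a minimum on $\mathcal X$. All hypotheses of [1] thus hold.

The mechanism is as follows. Agent 2 can gain $M$ whenever $a\ne b$. Agent 3 repeatedly creates this mismatch at the end of a round, but agent 1 always removes it before agent 2 has its turn.

### A. Exact BR computation

**Theorem 2.** *Take any $\tau^0>0$, any $\omega\in(0,1)$ and penalties of the form (2). Every run of Algorithm 1 on the game (7) from $x^0=((1,0),0,(1,0))$ has the accumulation point $\bar x=((0,0),0,(0,1))$. At $\bar x$, agent 2 can lower its cost by $M$, so $\bar x$ is not an MI-NE.*

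*Proof.* For $r\in(0,1]$ and $a\in\{0,1\}$, define

$$A(r,a)=((r,a),0,(r,a)),\qquad C(r,a)=((r,a),0,(r/4,1-a)),$$

and let $c(r)=p(1)+p(3r/4)$. The costs at these two profiles are $4r$ and $3r$. At $A(r,a)$, neither agent 1 nor agent 2 can lower $P$, so staying is the unique minimizer of their augmented costs.

We claim that, for any weight $\tau>0$, the two options in each row below are the only possible minimizers.

| Agent and profile | Cost of staying | Move to | Augmented cost of moving |
|---|---|---|---|
| Agent 3 at $A(r,a)$ | $4r$ | $C(r,a)$ | $3r+\tau c(r)$ |
| Agent 1 at $C(r,a)$ | $3r$ | $A(r/4,1-a)$ | $r+\tau c(r)$ |

In both rows, the agent's continuous variable equals $r$, and the agent cannot lower $P$ without flipping its binary variable. If it flips and chooses the continuous value $\xi$, then $P$ becomes $\max\{3r,12\xi\}$ in the first row and $\max\{4\xi,r\}$ in the second. The penalty is $\tau\,(p(1)+p(|\xi-r|))$.

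The resulting augmented cost $g(\xi)$ is strictly decreasing on $[0,r/4]$ and concave on $[r/4,r]$. On $[r,1]$ it exceeds the cost $S$ of staying. Hence $g(\xi)>\min\{g(r/4),S\}$ for all $\xi\ne r/4$, which proves the claim.

Suppose now that agent 3 faces $A(r,a)$. As long as it stays, nobody moves, and each idle round multiplies the weight by $\omega$. Agent 3 must move once $\tau^kc(r)<r$, so it moves in some round $k$. By the first row,

$$x^{k+1}=C(r,a)\qquad\text{and}\qquad\tau^kc(r)\le r.$$

Then $\tau^{k+1}c(r)\le r<2r$. By the second row, agent 1 moves to $A(r/4,1-a)$ at the start of round $k+1$. Agent 2 stays, and agent 3 faces $A(r/4,1-a)$.

Since $x^0=A(1,0)$, induction shows that the iterates include $C(4^{-m},m\bmod 2)$ for every $m\ge0$. Along even $m$, these profiles converge to $\bar x$. Finally, $P(\bar x)=0$, whereas switching to $z=1$ gives the cost $-M$. ∎

### B. Inexact BR computation

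Given $\epsilon\ge0$, choose $M>\epsilon$. Give agents 1 and 3 additional binary variables $q_1$ and $q_3$, initially zero, and let the common cost be $P-\epsilon(q_1+q_3)$. This is again an exact potential game.

**Corollary 2.** *Take the data of Theorem 2 and any positive nonincreasing sequence $\delta^k\to\epsilon$. In the enlarged game, Algorithm 2 has a run with an accumulation point that is not an $\epsilon$-MI-NE.*

*Proof.* The augmented cost is separable in $q_i$. While $q_i=0$, the new variable lowers its minimum by $\max\{\epsilon-\tau^kp(1),0\}$. So, for $i\in\{1,3\}$, a strategy with $q_i=0$ is $\delta^k$-optimal exactly when it is $\eta^k$-optimal in the game (7), where

$$\eta^k=\delta^k-\epsilon+\min\{\epsilon,\tau^kp(1)\}\ \ge\ 0 .$$

There is therefore a run in which $q_1=q_3=0$ throughout, and every move is an exact minimizer of the augmented cost in the game (7).

In this run, agents 1 and 2 stay at $A(r,a)$. By the table, agent 3 leaves $A(r,a)$ exactly when $\tau^kc(r)+\eta^k<r$, and agent 1 leaves $C(r,a)$ exactly when $\tau^kc(r)+\eta^k<2r$. For fixed $r$, the common left-hand side is nonincreasing in $k$, and it tends to zero if the rounds remain idle. The induction in Theorem 2 thus applies. It gives the accumulation point $\bar x$, with $q_1=q_3=0$, at which agent 2 can gain $M>\epsilon$. ∎

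Adding agents with a single strategy extends both examples to every $N\ge3$. No iterate of either run is an $\epsilon$-MI-NE, so a stopping criterion that tests for one never fires. Since $M$ is arbitrary, no fixed enlargement of $\epsilon$ rescues the original statements. Nor does a different monotone rule for the weight, because the proof of Theorem 2 works for every positive nonincreasing sequence $\tau^k\to0$.

In the game (7), agent 2 has a unique BR at $\bar x$. The two exempt agents in Theorem 1 iv) therefore cannot be chosen arbitrarily.

## V. Conclusion

The convergence theorems of [1] hold for two agents and fail for three or more. For every number of agents, the accumulation points along the rounds that lower the regularization parameter are equilibria. These positive results follow from one passage to the limit, which treats exact and inexact responses together and needs only a continuous generalized ordinal potential.

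Our counterexample is piecewise linear in the continuous variables. We leave open whether all accumulation points are equilibria in the quadratic Cournot model used for the experiments in [1].
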